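\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Inf}{\mathsf{I}}
\newcommand{\sm}{\setminus}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Pairs of almost affine codes whose wire-tap schemes need large alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Johnsen and Verdure attach a demi-matroid to each nested pair of almost affine codes. For the pairs in their wire-tap scheme, it measures the leaked information. We show that this does not extend to all pairs. For infinitely many $n$ there is a pair of length $n$, over a large alphabet and with two linear matroids, such that any scheme whose leakage is everywhere within one digit of the demi-matroid must transmit a symbol of at least $\sqrt n/200$ digits. For linear pairs one digit suffices. We also give a pair of length $18$ whose supplement dual demi-matroid comes from no pair of almost affine codes.
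\end{abstract}

\section{Introduction}

In~\cite{OW}, Ozarow and Wyner protect a message against an intruder who reads some of the transmitted symbols, by sending a random word from a coset of a linear code. In~\cite{LMVC}, the intruder also knows part of the message. The leak is then governed by a pair $D\subset C$ of linear codes: the coordinates in $X$ reveal $\rho(X)=r_C(X)-r_D(X)$ digits, where $r_C$ and $r_D$ are the rank functions of the codes.

In~\cite{JV}, Johnsen and Verdure carry this over to the almost affine codes of Simonis and Ashikhmin~\cite{SA}. For every pair $D\subset C$, they prove that the matroid of $D$ is a quotient of that of $C$, so that $\rho$ is a demi-matroid. Extending~\cite{BJM}, they show that the two dual matroids give the supplement dual $\overline\rho$. For certain pairs, in which $C$ is a disjoint union of relabelled copies of $D$, they show that $\rho$ is the leakage of a wire-tap scheme.

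Every linear pair has such a scheme over its own alphabet, and every linear pair has a dual pair of codes. In the present paper, we show that both properties fail for almost affine pairs, even when $D$ is linear and the matroid of $C$ is linear.
\begin{itemize}
\item For infinitely many $n$ there is a pair of length $n$ for which every scheme with leakage within one digit of $\rho$, on all sets of coordinates, has a symbol of entropy at least $\sqrt n/200$ digits. For other pairs, every scheme with one-digit symbols misses $\rho$ by $\Omega(n)$ digits on some set (Theorem~\ref{main} and Corollary~\ref{cor}). The schemes need not be linear or almost affine.
\item There is a pair of length $18$ such that $\overline\rho$ is not the demi-matroid of a pair of almost affine codes over any alphabet (Theorem~\ref{nodual}).
\end{itemize}

The pairs come from a partial converse to the quotient theorem of~\cite{JV}, Theorem~\ref{embed}. We define a class of cotransversal matroids $M$ by rank bounds $k_F$ on a tree of sets $F$. If any $k_F-1$ coordinates of each $F$ determine the words of an almost affine code $D$, then some power of $D$ is a subcode of an almost affine code with matroid $M$. The statement becomes false with $k_F$ in place of $k_F-1$ (Proposition~\ref{sharp}). The alphabets obtained are very large.

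The closest embedding result that we know is due to Potapov~\cite{Pot}, who embeds any code in an MDS code of the same length and distance over an exponentially larger alphabet. The two codes of a pair must have the same alphabet. Embeddings that keep the alphabet belong to design theory when the matroid is uniform (see~\cite{Kee}), but our matroids are not uniform. We borrow three ideas from this literature: Potapov's switching along the span of a syndrome, Keevash's random relabelling of an algebraic template, and the method of Wilson and Blanchard~\cite{Bl} for reducing the index of a design to one.

Lower bounds for schemes with a prescribed leakage are studied in~\cite{FHKP}, and the connection with matroids in~\cite{FP}. For the demi-matroid of a pair, Shannon's inequalities never force a symbol larger than one digit. We therefore follow Beimel, Livne and Padr\'o~\cite{BLP} and apply a non-Shannon inequality to configurations of V\'amos type. Duality is known to fail for almost entropic matroids~\cite{Kac,Cs} and for the information ratio of perfect schemes; see~\cite{Kap}, which also reports polynomial gaps due to Lasri. As far as we know, none of these works produces nested almost affine codes. Our results concern the nesting only, and say nothing about multilinearity or duality for a single code.

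Section~\ref{prel} collects the background. Section~\ref{over} proves the embedding theorem. Section~\ref{tap} contains the lower bound and ends with two small examples.

\section{Codes, schemes and generic matrices}\label{prel}

The material of this section is known. For matroids we follow~\cite{O}. Throughout, $E$ is a set of $n$ coordinates, and $\subset$ allows equality.

\subsection{Pairs of almost affine codes}

Let $A$ be an alphabet of size $a\ge2$. A nonempty code $C\subset A^E$ is \emph{almost affine} if $r_C(X)=\log_a|C_X|$ is an integer for all $X\subset E$, where $C_X$ is the projection to $X$. Then $r_C$ is the rank function of a matroid $M_C$. For $X\subset Y$, each word of $C_X$ has exactly $a^{r_C(Y)-r_C(X)}$ extensions in $C_Y$~\cite{SA}. The power $C^N\subset(A^N)^E$ is almost affine with the same matroid. So is any code obtained by relabelling the alphabet separately in each coordinate.

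A \emph{pair} $(C,D)$ consists of almost affine codes $D\subset C$ over the same alphabet. Its demi-matroid is $\rho=r_C-r_D$. By the proof of~\cite[Theorem 3]{JV}, $M_D$ is a \emph{quotient} of $M_C$: if $r_C(X\sm\{x\})=r_C(X)$, then $r_D(X\sm\{x\})=r_D(X)$. With
\[r^*(X)=|X|+r(E\sm X)-r(E),\qquad \overline\rho(X)=\rho(E)-\rho(E\sm X),\]
we have $\overline{\overline\rho}=\rho$ and $\overline\rho=r_D^*-r_C^*$~\cite[Proposition 4]{JV}.

\subsection{Wire-tap schemes}

We write $\Ent$ for entropy and $\Inf$ for mutual information. The base of the logarithm is arbitrary, and the corresponding unit is called a digit.

\begin{definition}
A scheme on $E$ consists of jointly distributed random variables with finitely many values: a message $S$ and symbols $W_e$, $e\in E$. Its size, and its error with respect to $\rho$, are
\[\kappa=\max_{e\in E}\Ent(W_e),\qquad \delta=\max_{X\subset E}|\Inf(S;W_X)-\rho(X)|.\]
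\end{definition}

We do not require $S$ to be uniform or decodable. In base $q$, a scheme of size $\kappa$ needs a channel alphabet with at least $q^\kappa$ letters.

\begin{remark}\label{baseline}\rm
The pairs of~\cite[Section 4]{JV} have schemes with $\kappa\le1$ and $\delta=0$, by~\cite[Theorem 4]{JV}. So does every pair in which $C$ is an additive code. Indeed, take $S$ uniform in $C$, and let $W$ be $S$ plus an independent uniform word of $D$. In base $a$ we get $\Ent(W_X)=r_C(X)$ and $\Ent(W_X|S)=r_D(X)$.
\end{remark}

We use the following inequalities of Mat\'u\v{s}~\cite{Mat}; see also~\cite{DFZ}. The case $s=1$ is the Zhang--Yeung inequality.

\begin{proposition}\label{matus}
For all random variables $S,B,P,Q$ with finitely many values and every integer $s\ge1$,
\begin{align*}
\Inf(S;B)\le{}&\Inf(S;B|P)+\Inf(S;B|Q)+\Inf(P;Q)\\
&+\frac1s\,\Inf(B;P|S)+\frac{s+1}2\bigl(\Inf(S;B|P)+\Inf(S;P|B)\bigr).
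\end{align*}
\end{proposition}

By averaging, this remains true when every term is conditioned on one more variable.

\subsection{Generic matrices}

Prescribe a support for each row of a matrix, and fill the supports with distinct indeterminates. A minor is a nonzero polynomial exactly when it satisfies Hall's condition: the supports of any $i$ of its rows cover at least $i$ of its columns. Over every large enough finite field, the indeterminates can be specialized so that all such minors stay nonzero. We call the resulting matrix \emph{generic}.

If $a=\prod p^{e_p}$, let $K_h$ be the product of the fields of orders $p^{e_ph}$. It is a ring of order $a^h$. For large $h$ we can choose a matrix over $K_h$ that is generic in each factor, and we call it generic too. Its square submatrices that satisfy Hall's condition are invertible.

\begin{lemma}\label{blocks}
Let $\mathcal B$ be a family of subsets of $E$, called blocks, and let $t\ge1$ and $0\le k\le n-t|\mathcal B|$ be integers. Suppose that any $i$ blocks cover at least $it$ elements. Over every large enough finite field there is a linear code $D$ of dimension $k$ with
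\[r_D(X)=\min\Bigl\{k,\ \min_{\J\subset\mathcal B}\bigl(|X\cup\textstyle\bigcup\J|-t|\J|\bigr)\Bigr\}.\]
\end{lemma}

\begin{proof}
Take a generic parity check matrix with $t$ rows supported on each block and $n-k-t|\mathcal B|$ rows supported on $E$. By the deficiency form of Hall's theorem, its columns in $E\sm X$ have rank $n-k-\Delta(X)$, where
\[\Delta(X)=\max\Bigl\{|X|-k,\ \max_{\J}\bigl(t|\J|-|\textstyle\bigcup\J\sm X|\bigr)\Bigr\}.\]
Since $\Delta(\emptyset)=0$, the dimension is $k$. The words vanishing on $X$ form a space of dimension $k-|X|+\Delta(X)$, so $r_D(X)=|X|-\Delta(X)$.
\end{proof}

\section{Almost affine overcodes with a prescribed matroid}\label{over}

\subsection{Tree systems and their matroids}

\begin{definition}
Let $\F$ be a family of subsets of $E$, called members, with $E\in\F$. Let a positive integer $b_F$ be given for each member, and put
\[\nu_F=\sum_{G\in\F,\ G\subset F}b_G,\qquad k_F=|F|-\nu_F.\]
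We call $\F$ a tree system if
\begin{description}
\item[(T1)] the members containing any given member form a chain,
\item[(T2)] all $k_F$ are positive, and $k_G<k_F$ when $G\subsetneq F$,
\item[(T3)] if $G,G'$ are incomparable members and $F$ is the smallest member containing both, then $|F\sm(G\cup G')|<b_F$.
\end{description}
\end{definition}

By (T1), the members form a tree with root $E$, so we may speak of parents and children. In the situation of (T3) we have $\nu_F\ge\nu_G+\nu_{G'}+b_F$, and hence
\begin{equation}\label{nonmod}
|G\cap G'|<|G|+|G'|-|F|+b_F\le k_G+k_{G'}-k_F .
\end{equation}

A set $I$ is \emph{independent} if $|I\cap F|\le k_F$ for all members $F$. A member is \emph{tight} for $I$ if equality holds. The tight members form a chain, since two incomparable ones would give $|I\cap F|>k_F$ by~\eqref{nonmod}.

An \emph{$F$-basis} is an independent subset of $F$ of size $k_F$. Its largest tight member is $F$, and it is \emph{primitive} if it has no other. If $G_0$ is the smallest tight member of an $F$-basis $I$, then $I\cap G_0$ is a primitive $G_0$-basis. It is the only primitive basis contained in $I$, and we call it the \emph{core} of $I$.

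\begin{lemma}\label{criterion}
Every independent subset of a member $F$ lies in an $F$-basis. Moreover, let $C\subset A^E$ be a code such that
\begin{itemize}
\item[(a)] $C_B=A^B$ for every $E$-basis $B$,
\item[(b)] for every member $F$ and every $F$-basis $I$, the entries of a codeword on $I$ determine its entries on $F$.
\end{itemize}
Then $C$ is almost affine, and the independent sets of $M_C$ are those defined above.
\end{lemma}

\begin{proof}
Let $I\subset F$ be independent with $|I|<k_F$. If no member is tight, any element of $F\sm I$ can be added. Otherwise, the largest tight member $G$ is a proper subset of $F$, by (T2) and~\eqref{nonmod}. Then $|F\sm G|>k_F-k_G>|I\sm G|$, so we can add an element of $F\sm(G\cup I)$.

Now let $I$ be a maximal independent subset of a set $X$. Each element of $X\sm I$ lies in a tight member $F$, and $I\cap F$ is an $F$-basis. Thus $|C_X|=|C_I|$ by (b), and $|C_I|=|A|^{|I|}$ by (a).
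\end{proof}

\begin{lemma}\label{hall}
Let $I$ be independent and $\emptyset\ne\J\subset\F$. Then $|\bigcup\J\sm I|\ge\sum_{J\in\J}b_J$. If equality holds, then $\J$ has a largest member, and that member is tight for $I$.
\end{lemma}

\begin{proof}
Let $G$ be the smallest member containing $\bigcup\J$. We have $|G\sm I|\ge\nu_G$, with equality only if $G$ is tight. This settles the case $G\in\J$. Otherwise two members of $\J$ lie in different children of $G$, and (T3) gives
\[|\textstyle\bigcup\J\sm I|>|G\sm I|-b_G\ge\nu_G-b_G\ge\sum_{J\in\J}b_J.\qedhere\]
\end{proof}

Let $H$ be a generic matrix with columns indexed by $E$, consisting of a group $H_F$ of $b_F$ rows supported on $F$ for each member $F$. For an $F$-basis $I$, the rows of the $H_G$ with $G\subset F$ and the columns in $F\sm I$ form a square matrix. It is invertible by Lemma~\ref{hall}. Over any module, therefore,
\begin{equation}\label{solve}
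\text{arbitrary values of $x_I$ and of $H_Gx$, $G\subset F$, come from exactly one $x_F$.}
\end{equation}
Lemma~\ref{criterion} applies to the kernel of $H$. So the independent sets form a matroid $M(\F)$, which is linear over every large enough field. The rank of a member $F$ is $k_F$.

We need a second matrix. Let $c_F$ be the number of children of $F$, let $p_F$ be the number of primitive $F$-bases, and put
\[g=|\F|+\sum_Fp_F,\qquad \beta_F=gb_F+1-c_F-p_F>0 .\]
Let $H'$ be generic with columns indexed by $E\times\{1,\dots,g\}$. A row is supported on $X\subset E$ if its support is $X\times\{1,\dots,g\}$. The rows of $H'$ \emph{belonging to} $F$ are a group $H'_F$ of $\beta_F$ rows supported on $F$, and one row $\psi_I$ supported on $I$ for each primitive $F$-basis $I$. A tree has one more vertex than it has edges. Hence exactly $g\nu_F+1$ rows belong to members contained in $F$.

\begin{lemma}\label{second}
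Let $I$ be an $F$-basis with core $I_0$. The rows of $H'$ belonging to members contained in $F$, except $\psi_{I_0}$, form an invertible matrix on the columns $(F\sm I)\times\{1,\dots,g\}$.
\end{lemma}

\begin{proof}
The matrix is square. Let $\R$ be a nonempty set of its rows, and let $U\subset F$ be the union of the sets on which they are supported. We must show that $|\R|\le g|U\sm I|$.

Let $\J$ be the set of members $J$ such that $\R$ contains a row of $H'_J$. Then $|\R|\le g\sum_{\J}b_J+g$, so we may assume $|U\sm I|\le\sum_\J b_J$. If $\J$ were empty, $\R$ would consist of rows $\psi_{I'}$ with $I'\subset I$, but the only such row is $\psi_{I_0}$. By Lemma~\ref{hall}, then, $\J$ has a largest member $G$, this member is tight for $I$, and $U\sm I=G\sm I$.

Let $\psi_{I'}\in\R$, where $I'$ is a primitive $G'$-basis, and let $F'$ be the smallest member containing $G$ and $G'$. The set $I'\sm G$ lies in $(I\cap F')\sm G$, which has at most $k_{F'}-k_G$ elements. Thus
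\[|I'\cap G|\ge k_{G'}+k_G-k_{F'}.\]
By~\eqref{nonmod}, $G$ and $G'$ are comparable. If $G\subsetneq G'$, then $G$ is tight for $I'$, which contradicts primitivity. So $G'\subset G$.

All rows of $\R$ therefore belong to members contained in $G$. So does the omitted row $\psi_{I_0}$, because $G$ is tight for $I$. Hence $|\R|\le g\nu_G=g|U\sm I|$.
\end{proof}

\subsection{Placing a code in a multiple cover}

\begin{definition}
An almost affine code $D\subset A^E$ of dimension $k$ fits the tree system $\F$ if, for each member $F$, every subset of $F$ with $k_F-1$ elements has rank $k$ in $M_D$.
\end{definition}

Equivalently,
\begin{equation}\label{fit}
r_D(Z)<k\quad\Longrightarrow\quad|Z\cap F|\le k_F-2\ \text{ for all }F\in\F .
\end{equation}
In this subsection we fix such a code, a ring $K=K_h$ and a generic matrix $H$ over $K$ as above.

The construction has three steps. We first set aside a bounded part of each symbol of $D^N$ and relabel the rest at random. We then switch the shortened words into a bounded number of copies of the kernel of $H$. Finally, we use the part set aside to separate the copies. For this to work, the bound in (ii) below must not depend on $z$.

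\begin{lemma}\label{random}
Let $z\ge1$. For all large $N'$, with $N=z+hN'$ and $V=K^{N'}$, one can identify $A^N$ with $V\times A^z$, separately in each coordinate, so that the following holds. Write the words of $D^N$ as $(d,v)$ with $d\in V^E$, and let $\widetilde D$ be the set of their first components.
\begin{itemize}
\item[(i)] If $I$ consists of $k_F$ elements of a member $F$, then $d_I$ determines $(d,v)$.
\item[(ii)] For each member $G$ and each $|G|\times\nu_E$ matrix $P$ over $K$, the map $\Phi(x)=x_G+PHx$ takes each value at most $(n+1)^n$ times on $\widetilde D$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose pairwise disjoint sets $J_e\subset\{1,\dots,N\}$ of size $z$. In coordinate $e$, let $v_e$ consist of the letters indexed by $J_e$. Let $d_e$ be the image of the other $N-z$ letters under a uniformly random bijection onto $V$. The $n$ bijections are independent. Each of the $N$ words of $D$ that make up $(d,v)$ can be read from $d_I$ in at least $k_F-1$ coordinates. This proves (i).

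Put $q=|V|$, and call $Z\subset E$ \emph{small} if $|Z\cap F|<k_F$ for all members $F$. We claim that for small $Z$ there is $J\subset G\sm Z$ with $|J|=k+1-r_D(Z)$ and $Z\cup J$ independent. If $r_D(Z)=k$, any one element of $G\sm Z$ will do. Otherwise, as $r_D(G)=k$, we can add $k-1-r_D(Z)$ elements of $G$ to reach rank $k-1$ in $M_D$. By~\eqref{fit} we can then add two more elements of $G$ and stay independent.

The kernel of $H$ in $V^E$ contains words that vanish on $Z$ and take any prescribed values on $J$. On this kernel, $\Phi$ is the projection to $G$. Hence
\begin{equation}\label{image}
\bigl|\{\Phi(x):\ x\in V^E,\ x_Z=0\}\bigr|\ge q^{k+1-r_D(Z)}.
\end{equation}

For a sequence $(d^1,v^1),(d^2,v^2),\dots$ of words of $D^N$, let $Z_i$ be the set of $e$ such that $d^i_e=d^j_e$ for some $j<i$. These sets do not depend on the random bijections. Call the sequence \emph{fresh} if all $Z_i$ are small. In the estimates that follow, the implied constants do not depend on $N'$.

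Fix small sets $Z_1,\dots,Z_{n+1}$ and $y\in V^G$. Given the earlier words, the $i$th word has at most $(na^z)^n$ possible restrictions to $Z_i$. Each of them has at most $(a^zq)^{k-r_D(Z_i)}$ extensions in $D^N$. So there are $O(\prod_iq^{k-r_D(Z_i)})$ sequences with these sets.

Fix one such sequence, and condition on $d^1,\dots,d^{i-1}$. The entries of $d^i$ on $Z_i$ are then determined. The other entries are independent, and each is uniform on at least $q-n$ values. As $\Phi$ is additive, \eqref{image} shows that $\Phi(d^i)=y$ has conditional probability $O(q^{r_D(Z_i)-k-1})$. Sum over $G$, $P$, $y$ and the $Z_i$. The probability that some $\Phi$ is constant on a fresh sequence of length $n+1$ is $O(q^nq^{-n-1})$. For large $N'$ we may therefore fix bijections for which this never happens.

In a fibre of $\Phi$, take a maximal fresh sequence. It has at most $n$ terms. For each word of the fibre, the set of coordinates where it agrees with some term is not small. By (i), the word is determined once we record, for each coordinate, a term with which it agrees there or the fact that there is none. This proves (ii).
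\end{proof}

Let $\Lambda$ be a finite set of labels. The \emph{$F$-type} of an element $(x,\lambda)\in V^E\times\Lambda^\F$ is $(x_F,(\lambda_G)_{G\subset F})$.

\begin{definition}
A set $\Omega\subset V^E\times\Lambda^\F$ is a cover if
\begin{description}
\item[(C1)] for each $E$-basis $B$ and each member $G$, the map $(x,\lambda)\mapsto(x_B,\lambda_G)$ is a bijection from $\Omega$ to $V^B\times\Lambda$,
\item[(C2)] for each member $F$ and each $F$-basis $I$, the $F$-type of an element of $\Omega$ is determined by $(x_I,\lambda_F)$.
\end{description}
\end{definition}

\begin{lemma}\label{cover}
Let $\widetilde D$ be as in Lemma~\ref{random}, and put $\gamma=|K|^{2n^2}(n+1)^n$. If $|\Lambda|\ge\gamma|\F|$, there is a cover in which every $d\in\widetilde D$ occurs as a first component.
\end{lemma}

\begin{proof}
By~\eqref{solve}, the set $\Omega_0$ of all $(x,(j,\dots,j))$ with $Hx=0$ and $j\in\Lambda$ is a cover. We modify it once for each $d\in\widetilde D$.

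Let $U_d\subset V$ be the submodule generated by the entries of $Hd$. Say that $x$ is \emph{near $d$ on $G$} if $x_G$ lies in the box $d_G+U_d^{\,G}$. This box consists of the vectors $d_G+PHd$, so it has at most $|K|^{n^2}$ points. By Lemma~\ref{random}(ii), a point of $V^G$ lies in the boxes of at most $|K|^{n^2}(n+1)^n$ words. So the box of $d$ meets those of fewer than $\gamma$ other words.

Choose disjoint sets $\Lambda_G\subset\Lambda$ of size $\gamma$. Greedy colouring gives labels $j_G(d)\in\Lambda_G$ such that distinct words whose boxes on $G$ meet get distinct labels. The sets
\[R_d=\{(x,(j,\dots,j))\in\Omega_0:\ \text{for some $G$, $x$ is near $d$ on $G$ and $j=j_G(d)$}\}\]
are then pairwise disjoint.

\emph{One word.} Let $\Omega_d$ be the set of $(x,\lambda)$ that obey the following rules for all members $G$.
\begin{itemize}
\item If $G$ has parent $F$, then $\lambda_G=\tau(\lambda_F)$. Here $\tau$ is the transposition of $j_F(d)$ and $j_G(d)$ if $x$ is near $d$ on $F$, and the identity otherwise.
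\item If $x$ is near $d$ on $G$ and $\lambda_G=j_G(d)$, then $H_Gx=H_Gd$. Otherwise $H_Gx=0$.
\end{itemize}
For an $F$-basis $I$ and $y\in V^I$, let $u(y)\in V^F$ be the extension of $y$ annihilated by all $H_G$ with $G\subset F$. If these $H_Gx$ have their entries in $U_d$, then $x_F\equiv u(x_I)$ modulo $U_d$, by~\eqref{solve} applied to $V/U_d$.

For elements of $\Omega_d$, therefore, $x_I$ determines on which members $G\subset F$ the word $x$ is near $d$. Then $\lambda_F$ determines the $\lambda_G$ and the $H_Gx$ for $G\subset F$, and hence $x_F$. This is (C2). For $F=E$, the labels are linked along the tree by permutations that depend only on $u(x_B)$. So arbitrary values of $x_B$ and of any one label extend, by~\eqref{solve}, to exactly one element of $\Omega_d$. Thus $\Omega_d$ is a cover.

A word near $d$ on $F$ is near $d$ on the children of $F$. The rules therefore give $\Omega_0\sm R_d\subset\Omega_d$. Put $R'_d=\Omega_d\sm(\Omega_0\sm R_d)$. The sets $R_d$ and $R'_d$ have the same image under each map in (C1). Also, $R'_d$ contains $(d,(j_G(d))_G)$.

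\emph{All words.} Let
\[\Omega=\Bigl(\Omega_0\sm\bigcup_dR_d\Bigr)\cup\bigcup_dR'_d .\]
It satisfies (C1), because the $R_d$ are disjoint. To check (C2), fix an $F$-basis $I$ and a value $(y,j)$ of $(x_I,\lambda_F)$.

Suppose that for some $d$ and some $G\subset F$, the word $u(y)$ is near $d$ on $G$ and $j=j_G(d)$. Then all elements of $\Omega_0$ with the value $(y,j)$ lie in $R_d$. Apply (C1) to $F$ and an $E$-basis containing $I$. It shows that all elements of $\Omega$ with this value lie in $R'_d\subset\Omega_d$. They therefore have the same $F$-type.

If there are no such $d$ and $G$, the rules show that each element of $\Omega_0$, or of any $\Omega_d$, with the value $(y,j)$ has $F$-type $(u(y),(j,\dots,j))$.
\end{proof}

\subsection{The embedding theorem}

\begin{theorem}\label{embed}
Let $D$ be an almost affine code that fits the tree system $\F$. For infinitely many $N$, there is a pair $(C,D^N)$ of almost affine codes with $M_C=M(\F)$.
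\end{theorem}

\begin{proof}
Choose $K$ and $H$ first. Next choose $\Lambda=K_{h'}$ so large that $|\Lambda|\ge\gamma|\F|$ and that $H'$ can be taken generic over $\Lambda$. Put $z=gh'$ and identify $A^z$ with $\Lambda^g$. Finally take $N'$ large, and apply Lemmas~\ref{random} and~\ref{cover}. The alphabet of $D^N$ is now $V\times\Lambda^g$. We have a cover $\Omega$, and for each $d\in\widetilde D$ we fix an element $\omega_d\in\Omega$ with first component $d$.

For each member $F$, choose a function $f_F$ from the $F$-types occurring in $\Omega$ to $\Lambda^{\beta_F}$. Let $I$ be a primitive $F$-basis. By (C1) and (C2), exactly $|\Lambda|$ of these types have a given value of $x_I$. Choose a function $\ell_I$ on the $F$-types that maps each such class bijectively to $\Lambda$. We make the choices so that
\[f_F(\omega_d)=H'_Fv,\qquad \ell_I(\omega_d)=\psi_Iv\qquad\text{for all }(d,v)\in D^N.\]
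This is possible by Lemma~\ref{random}(i): distinct words of $\widetilde D$ differ on every $F$-basis, so they have distinct $F$-types, and each class receives at most one prescription.

Let $C$ be the set of all $(x,v)\in(V\times\Lambda^g)^E$ for which there is $\omega=(x,\lambda)\in\Omega$ with
\begin{equation}\label{eqs}
H'_Fv=f_F(\omega)\ \text{ for all }F,\qquad \psi_Iv=\ell_I(\omega)\ \text{ for all primitive bases }I.
\end{equation}
Then $D^N\subset C$. We verify the conditions of Lemma~\ref{criterion}.

For (b), let $I$ be an $F$-basis whose core $I_0$ is a $G_0$-basis, and suppose that $(x_I,v_I)$ is known. We can compute $\ell_{I_0}(\omega)=\psi_{I_0}v$. Together with $x_{I_0}$ this gives the $G_0$-type of $\omega$, and in particular $\lambda_{G_0}$. For fixed $x_I$, the label $\lambda_{G_0}$ is a function of $\lambda_F$ by (C2). This function is onto $\Lambda$ by (C1), so it is a bijection. We thus know $\lambda_F$, and hence the $F$-type of $\omega$, which includes $x_F$. By Lemma~\ref{second}, the equations~\eqref{eqs} now determine $v_F$.

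For (a), let $B$ be an $E$-basis whose core $I_0$ is a $G_0$-basis, and let $(x_B,v_B)$ be arbitrary. There is a $G_0$-type with the given $x_{I_0}$ on which $\ell_{I_0}$ equals $\psi_{I_0}v$. By (C1) and (C2), some $\omega\in\Omega$ has this type and the given $x_B$. By Lemma~\ref{second}, the remaining equations in~\eqref{eqs} can be solved for $v_{E\sm B}$.
\end{proof}

If $D$ is linear over $\mathbb F_q$, then $D^N$ is linear over $\mathbb F_{q^N}$. In the pairs constructed below, the subcode is therefore linear, and so are both matroids.

\section{Pairs of codes and the wire-tap channel}\label{tap}

\subsection{A family of pairs}

Let $m=2^l-1\ge1$ and $t\ge2$, and put $k=20(m+1)t$. Let $E$ be the disjoint union of $\mathbb F_2^{\,l}\times\{1,\dots,40t\}$ and of sets $T_0,\dots,T_m$ of size $3t$. Thus $n=43(m+1)t$.

Let $\phi_1,\dots,\phi_m$ be the nonzero linear forms on $\mathbb F_2^{\,l}$. The sets $\phi_j^{-1}(1)\times\{1,\dots,40t\}$ have size $k$, and any two share $k/2$ elements. Let $B_j$ be a subset of the $j$th one, of size $k-(2j-1)t$. For $i\ne j$ we have
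\begin{equation}\label{far}
|B_i\sm B_j|\ge8mt,\qquad|B_i\cup B_j|\ge k+6mt .
\end{equation}
Let $D$ be the code of Lemma~\ref{blocks} with the $2m+1$ blocks $T_0,\dots,T_m,B_1,\dots,B_m$. The lemma applies, since the $T_i$ are disjoint and $|B_j|\ge(2m+1)t$.

For $1\le j\le m$, put
\begin{gather*}
Y_j=T_1\cup\dots\cup T_{j-1},\\
F_j=Y_j\cup B_j\cup T_0,\qquad F'_j=Y_j\cup B_j\cup T_j,\qquad G_j=F_j\cup F'_j .
\end{gather*}
Let $\F$ consist of $E$ and all $F_j,F'_j,G_j$, with the following parameters.
\[\begin{array}{c|ccc}
F&|F|&b_F&k_F\\\hline
F_j,\ F'_j&k+(j+1)t&t-1&k+jt+1\\
G_j&k+(j+4)t&t+1&k+(j+1)t+1\\
E&n&n-k-(4m+2)t+m&k+(m+2)t
\end{array}\]

\begin{lemma}\label{fits}
The family $\F$ is a tree system, and $D$ fits it.
\end{lemma}

\begin{proof}
Members with different indices are incomparable by~\eqref{far}, which gives (T1). The table gives (T2). For $F_j$ and $F'_j$, condition (T3) holds because their union is $G_j$. Two members with different indices cover at least $k+6mt>n-b_E$ elements, so (T3) holds for them too.

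Let $Z\subset F$ with $|Z|=k_F-1$, and suppose that $r_D(Z)<k$. Then some family $\J$ of blocks satisfies
\begin{equation}\label{bad}
|Z\cup\textstyle\bigcup\J|-t|\J|<k .
\end{equation}
By~\eqref{far}, $\J$ contains at most one of the $B_i$. It cannot contain all $j+1$ blocks of an $F_j$ or an $F'_j$. Indeed, those blocks alone give $|\bigcup\J|-t|\J|=k$, and each further $T_i$ adds $2t$.

If $F=E$, then~\eqref{bad} forces $|\J|\ge m+2$. So $\J$ contains all the $T_i$ and one $B_j$, which we have excluded.

Now let $F$ have index $j$. As $|Z|\ge k$, \eqref{far} shows that $\J$ contains no $B_i$ with $i\ne j$. Removing from $\J$ the $T_i$ disjoint from $F$ preserves~\eqref{bad}. So we may assume that $\J$ consists of blocks of $F$. If $F$ has $s+1$ blocks, the table gives $|Z|=k+st$. Then~\eqref{bad} forces $\J$ to contain all of them, which we have also excluded.
\end{proof}

Theorem~\ref{embed} now yields a pair with matroids $M(\F)$ and $M_D$. Let $\rho$ be its demi-matroid.

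\begin{lemma}\label{values}
For $1\le j\le m$ we have $\rho(Y_j)\le(j-1)t$ and $\rho(F_j)=\rho(F'_j)=jt+1$. On each of $Y_j\cup B_j$, $Y_j\cup T_0$ and $Y_j\cup T_j$, the value of $\rho$ is at least $jt$.
\end{lemma}

\begin{proof}
The blocks other than $T_1,\dots,T_{j-1}$ are disjoint from $Y_j$, and any $i$ of them cover at least $it$ elements. So $r_D(Y_j)=|Y_j|-(j-1)t$. The sets $F_j$ and $F'_j$ have rank $k+jt+1$ in $M(\F)$ and rank $k$ in $M_D$.

Each of the last three sets $X$ is a union of $j$ blocks, so $r_D(X)\le|X|-jt$. This bound equals $k-2t$ or $2jt$, and is less than $k$. By~\eqref{fit}, $X$ is independent in $M(\F)$. Hence $\rho(X)=|X|-r_D(X)\ge jt$.
\end{proof}

\subsection{Size and error of the schemes}

\begin{theorem}\label{main}
Let $m=2^l-1\ge1$ and $t\ge2$. There is a pair of almost affine codes of length $43(m+1)t$, with a linear subcode and two linear matroids, such that every scheme with error $\delta$ with respect to its demi-matroid has size
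\[\kappa\ge\frac m6\Bigl(1-\frac{(m+4)(1+2\delta)}t\Bigr).\]
\end{theorem}

\begin{proof}
Take the pair above. Fix $j$, and write $Y$, $B$, $P$, $Q$ for the tuples of symbols indexed by $Y_j$, $B_j$, $T_0$, $T_j$. By the chain rule and Lemma~\ref{values}, we have $\Inf(S;B|Y)\ge t-2\delta$, while each of
\[\Inf(S;B|P,Y),\qquad\Inf(S;P|B,Y),\qquad\Inf(S;B|Q,Y)\]
is at most $1+2\delta$. Also $\Inf(B;P|S,Y)\le\Ent(W_{T_0})$. Proposition~\ref{matus}, with $s=m$ and conditioned on $Y$, gives
\[t-2\delta\le(m+3)(1+2\delta)+\Inf(W_{T_0};W_{T_j}|W_{Y_j})+\frac1m\Ent(W_{T_0}).\]
Sum over $j=1,\dots,m$. By the chain rule, the mutual informations add up to $\Inf(W_{T_0};W_{T_1\cup\dots\cup T_m})\le\Ent(W_{T_0})$. Therefore
\[m\bigl(t-(m+4)(1+2\delta)\bigr)\le2\Ent(W_{T_0})\le6t\kappa.\qedhere\]
\end{proof}

\begin{corollary}\label{cor}
Each of the following holds for infinitely many $n$, for some pair of almost affine codes of length $n$ with a linear subcode and two linear matroids.
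\begin{itemize}
\item[(a)] Every scheme with error at most $1$ has size at least $\sqrt n/200$.
\item[(b)] Every scheme with size at most $1$ has error at least $n/50000$.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), take $t=6(m+4)$ and $m$ large. Then $\kappa\ge m/12$ and $n=258(m+1)(m+4)$, and $12\sqrt{258}<200$. For (b), take $m=15$ and $t$ large. Then $n=688t$, and $\kappa\le1$ forces $1+2\delta\ge3t/95$.
\end{proof}

\begin{remark}\rm
By Remark~\ref{baseline}, no pair with an additive larger code has the demi-matroid of one of these pairs. We do not know whether $\sqrt n$ is the right order in (a).
\end{remark}

\subsection{Two examples}

In both examples, $E$ is the disjoint union of three blocks $B,P,Q$ of equal size. The code $D$ comes from Lemma~\ref{blocks}, and $\F=\{B\cup P,\,B\cup Q,\,E\}$. We write $r$ for the rank function of $M(\F)$.

The first example shows that the duality of~\cite[Proposition 4]{JV} cannot be lifted from demi-matroids to pairs of codes. The common function used in the proof is an instance of the double Markov lemma of~\cite{CK}.

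\begin{theorem}\label{nodual}
There is a pair of almost affine codes of length $18$ and dimensions $12$ and $6$, with two linear matroids, whose demi-matroid $\rho$ has the following property. No pair of almost affine codes, over any alphabet, has demi-matroid $\overline\rho$.
\end{theorem}

\begin{proof}
Take blocks of size $6$, with $t=3$ and $k=6$, and let all $b_F$ equal $2$. This is a tree system with $k_{B\cup P}=k_{B\cup Q}=10$ and $k_E=12$. In $M_D$, each block has rank $3$ and every set of $9$ elements has rank $6$. So $D$ fits $\F$, and Theorem~\ref{embed} gives a pair with $\rho=r-r_D$.

We first show that $\rho$ determines both matroids. Suppose that $\rho=r_1-r_2$ for matroid rank functions $r_1,r_2$. If $X$ is a basis of $M(\F)$, then $\rho(X)=6$ and $\rho(X\sm\{x\})=5$ for all $x\in X$. So $X$ is independent for $r_1$. Every set of at most $7$ elements lies in such a basis. On these sets we thus have $r_1=r$, and hence $r_2=r_D$. Since $M_D$ has rank $6$, it follows that $r_2=r_D$ everywhere, and then $r_1=r$.

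Suppose now that a pair $(C',D')$ over $a$ letters has demi-matroid $\overline\rho$. Then $r_{D'}^*-r_{C'}^*=\rho$, so $r_{C'}=r_D^*$ and $r_{D'}=r^*$. In $C'$, one block has rank $6$, two blocks have rank $9$, and $E$ has rank $12$. In $D'$,
\[r_{D'}(B)=6,\qquad r_{D'}(P)=r_{D'}(Q)=4,\qquad r_{D'}(P\cup Q)=6 .\]

For $w\in C'$ and $X\subset E$, put $Z_X(w)=\{w'_B:\ w'\in C',\ w'_X=w_X\}$. The sets $Z_P(w)$, $Z_Q(w)$ and $Z_{P\cup Q}(w)$ all have $a^3$ elements, and the last lies in the other two. They are therefore one and the same set $Z(w)$. It is a function of $w_P$ and also a function of $w_Q$, and it contains $w_B$.

Let $w$ be uniform in $D'$. In base $a$ we obtain the contradiction
\[2=\Inf(w_P;w_Q)\ge\Ent(Z(w))\ge\Ent(w_B)-\Ent(w_B|Z(w))\ge6-3.\qedhere\]
\end{proof}

The second example shows that the margin of one coordinate in Theorem~\ref{embed} cannot be removed.

\begin{proposition}\label{sharp}
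There are a tree system $\F$ and a linear code $D$ of length $9$ such that any $k_F$ coordinates of a member $F$ determine the words of $D$, and $M_D$ is a quotient of $M(\F)$, but no pair of almost affine codes has matroids $M(\F)$ and $M_D$.
\end{proposition}

\begin{proof}
Take blocks of size $3$, with $t=1$ and $k=4$, and let all $b_F$ equal $1$. Then $k_{B\cup P}=k_{B\cup Q}=5$ and $k_E=6$. In $M_D$, each block has rank $2$ and every set of $5$ elements has rank $4$. All circuits of $M(\F)$ have at least $6$ elements, so $M_D$ is a quotient of $M(\F)$.

Let $(C',D')$ be a pair over $a$ letters with these matroids. Let $w\in C'$ with $w_P\in D'_P$. The word $w_P$ has $a^{5-3}$ extensions in $C'_{B\cup P}$ and $a^{4-2}$ extensions in $D'_{B\cup P}$. These must be the same extensions, so $w_B\in D'_B$. The same count in $B\cup Q$ then gives $w_Q\in D'_Q$. But $P\cup Q$ is a basis of $M(\F)$, so $w_Q$ can take all $a^3$ values whatever $w_P$ is, while $|D'_Q|=a^2$.
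\end{proof}

\end{document}
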